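# Sharp Exponents for the Sinkhorn Information Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn natural gradient of Shen, Wang, Ribeiro and Hassani preconditions the training of a generative model by the Sinkhorn information matrix (SIM). The known dimension-free guarantees for SIM contain constants exponential in $\kappa=M_c/\gamma$, the ratio of the largest ground cost to the regularization. We determine the optimal exponents for the squared Euclidean cost. Up to factors $e^{o(\kappa)}$, computing SIM to a fixed accuracy takes $e^{\kappa/3}$ rounds of integration against pair costs, its Lipschitz constant in the latent measure is $e^{2\kappa/3}$, and estimating it takes $e^{5\kappa/3}$ samples. The empirical SIM attains the last exponent, and adaptive queries to the generator cannot beat it, even in dimension $O(\kappa^4)$. The upper bounds rest on a new inequality: the sensitivity of Sinkhorn potentials to the cost is at most $13e^{\kappa/3}$, the cube root of what Birkhoff contraction gives.

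## 1 Introduction

Consider a generative model $\alpha_\theta=(T_\theta)_\sharp\mu$, where $\mu$ is a probability measure on a latent space $\mathcal Z$, $T_\theta:\mathcal Z\to\mathcal X\subset\mathbb R^q$, and $\theta\in\mathbb R^d$. The Sinkhorn natural gradient (SiNG) of Shen et al. [1] decreases an objective $F$ by moving along $-\mathbf H^{-1}\nabla F$. Taking the current parameter to be $0$,
$$\mathbf H=\nabla^2_\theta\,\mathcal S(\alpha_\theta,\alpha_0)\big|_{\theta=0}$$
is the Sinkhorn information matrix, and $\mathcal S$ is the Sinkhorn divergence.

Two guarantees support the method in [1]. First, SIM can be computed to accuracy $\epsilon$ with $O(\log\frac1\epsilon)$ integrations. Second, its empirical version (eSIM), built from an empirical measure $\bar\mu$, has error $O(d_{bl}(\mu,\bar\mu))$. Both hide constants exponential in $\kappa=M_c/\gamma$. For example, each step of their iteration for the derivative of the potential composes about $e^\kappa$ Sinkhorn maps. For images $\kappa$ is large, so these constants dominate the bounds.

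We determine how far the constants can be improved, uniformly in the dimension. Our contributions are the following.

1. **Sensitivity.** The worst-case Lipschitz constant of the Sinkhorn potentials with respect to the cost is $\Theta(e^{\kappa/3})$.
2. **Computation.** At fixed accuracy, $O(\sqrt\kappa\,e^{\kappa/3})$ rounds of integration suffice. Every scheme that accesses the generator through pair costs needs $\Omega(e^{\kappa/3}/\kappa)$ rounds.
3. **Stability.** The best constant in the stability theorem of [1] is $e^{(2/3+o(1))\kappa}$.
4. **Samples.** With $n$ samples, eSIM has error $O(\kappa^{3/2}e^{5\kappa/6}/\sqrt n)$. Every estimator needs $e^{(5/3-o(1))\kappa}$ evaluations of the generator to reach a fixed small accuracy.

We do not determine the optimal joint dependence on $\kappa$ and $\epsilon$. The computational lower bound holds in the model of Definition 5.1 and uses exponential dimension. The lower bounds in items 3 and 4 hold in dimension $O(\kappa^4)$.

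**Notation:** $C$ denotes absolute constants. We write $(f\oplus g)(z,z')=f(z)+g(z')$, $b^*(z,z')=b(z',z)$ and $\operatorname{osc}f=\sup f-\inf f$. The distance $d_{bl}(\mu,\mu')$ is the supremum of $\int\psi\,d(\mu-\mu')$ over $1$-Lipschitz $\psi$ with $|\psi|\le1$. For finite measures with total masses $|\pi|,|\pi'|$, we set $\mathrm{KL}(\pi|\pi')=\int\log\frac{d\pi}{d\pi'}\,d\pi-|\pi|+|\pi'|$.

## 2 Related Work on the Sinkhorn Hessian

Lavenant et al. [2] develop the Hessian of the Sinkhorn divergence into a Riemannian metric. Their formula involves $(I-P^2)^{-1}$, where $P$ is the self-transport Markov operator, whose spectral gap can be of order $e^{-\kappa}$. Mordant and Xu [3] bound this term for finitely supported measures without using the gap, by viewing it through edge flows on a graph. Our least-squares formula is a form of their decomposition. Their estimate is in $L^2$, whereas we need one in the sup norm. Saidi, Gunsilius and Mena [4] prove differentiability of the metric in the measure and $\sqrt n$ limit theorems, at fixed regularization and for a different class of costs.

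For values, maps and densities, Rigollet and Stromme [5] obtain dimension-free parametric rates with exponential constants. Stromme [6] replaces these constants by covering numbers. Leung, Okada and Wong [7] find minimax rates for values and densities in fixed dimension. We know of no earlier sharp dimension-free exponent for SIM.

Several of our tools are borrowed. The proof of Theorem 4.1 combines the level-set method of De Giorgi and Stampacchia with the voltage cuts used for electrical routing [8, 9]. The routing bounds scale with the inverse conductance, here $e^\kappa$. We gain the cube root by also using the *upper* bound on the kernel. The computational lower bound uses the local-view argument of distributed computing [10], and the sampling lower bound uses the standard parity construction of indistinguishable priors.

## 3 Preliminaries

Let $c(x,y)=\|x-y\|^2\le M_c$ on $\mathcal X$, and let $\kappa=M_c/\gamma\ge1$. Recall that
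$$\mathrm{OT}_\gamma(\alpha,\beta)=\min_{\pi}\int c\,d\pi+\gamma\,\mathrm{KL}(\pi|\alpha\otimes\beta),$$
where $\pi$ ranges over couplings, and $\mathcal S(\alpha,\beta)=\mathrm{OT}_\gamma(\alpha,\beta)-\frac12\mathrm{OT}_\gamma(\alpha,\alpha)-\frac12\mathrm{OT}_\gamma(\beta,\beta)$. The encoder costs in the experiments of [1] are covered by composing the generator with the encoder.

**The model class.** Write $x(z)=T_0(z)$ and $J(z)=\nabla_\theta T_\theta(z)|_{\theta=0}$. Replacing $T_\theta$ by $\gamma^{-1/2}T_{\sqrt\gamma\theta}$ and $\gamma$ by $1$ preserves $J$ and $\mathbf H$, so we take $\gamma=1$. Throughout, $\theta\mapsto T_\theta$ is $C^2$ in the sup norm, and
$$\|x(z)-x(z')\|^2\le\kappa,\qquad \|J(z)\|_F\le2 .$$
The second bound only fixes the scale of $\theta$. The dimensions $q$ and $d$ are arbitrary.

**The self-coupling.** Put $k(z,z')=e^{-\|x(z)-x(z')\|^2}\in[e^{-\kappa},1]$. The optimal coupling of $\mu$ with itself is $\pi_\mu=p\cdot(\mu\otimes\mu)$. Here $p(z,z')=u(z)u(z')k(z,z')$, and $u$ is the unique positive solution of $u(z)\int k(z,\cdot)\,u\,d\mu=1$. With $U=\int u\,d\mu$, this equation gives
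$$\frac1U\le u\le\frac{e^\kappa}U,\quad 1\le U^2\le e^\kappa,\quad e^{-2\kappa}\le p\le e^{2\kappa},\quad \int u^2d\mu\le e^\kappa,\quad \int p\,d\pi_\mu\le e^\kappa. \tag{1}$$

**Additive projections.** A *Gibbs measure* is a measure $\pi=k\cdot(w\otimes w')$, with $w,w'$ finite and nonzero. For bounded $b$, let $\Pi b=f\oplus g$ be its $L^2(\pi)$ projection onto the closed subspace of additive functions. The normal equations are
$$f(z)=\frac{\int (b(z,\cdot)-g)\,k(z,\cdot)\,dw'}{\int k(z,\cdot)\,dw'},\qquad g(z')=\frac{\int (b(\cdot,z')-f)\,k(\cdot,z')\,dw}{\int k(\cdot,z')\,dw}, \tag{2}$$
and we use them to define $f$ and $g$ everywhere. The residual is $r_b=b-\Pi b$. For vector-valued $b$, we project coordinatewise and put $R(b;\pi)=\int r_br_b^\top d\pi$.

Let $a(z,z')=2J(z)^\top(x(z)-x(z'))$ and $a_\pm=(a\pm a^*)/2$, so that $\|a_\pm\|\le4\sqrt\kappa$. For a symmetric Gibbs measure $\pi$, define
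$$\mathbf H[\pi]=2\int J(z)^\top J(z')\,d\pi+R(a_+;\pi)-R(a_-;\pi). \tag{3}$$

**Proposition 3.1.** *SIM equals $\mathbf H[\pi_\mu]$. For any marginals and bounded cost, the derivative of the sum of the Sinkhorn potentials along a cost perturbation $b$ is $\Pi b$, taken under the optimal coupling.*

This restates known formulas [1, 2, 3]. A proof is in Appendix A.1.

## 4 Methodology

The averaging operators in (2) contract oscillation by a factor $1-e^{-\kappa}$. Like Birkhoff's theorem, this gives $\|\Pi b\|_\infty\le Ce^{\kappa}\|b\|_\infty$. The true growth is much slower.

**Theorem 4.1 (Cube-root bound).** *Let $k$ be any measurable kernel with values in $[e^{-\kappa},1]$, and let $\pi=k\cdot(w\otimes w')$. Then*
$$\|\Pi b\|_{L^\infty(\pi)}\le13\,e^{\kappa/3}\|b\|_\infty .$$

*Proof sketch.* Read the projection as a voltage. The current across each level set vanishes. Pairs with a large voltage drop all carry current in the same direction, with kernel at least $e^{-\kappa}$. Only pairs close to the level can carry it back, and their kernel is at most $1$. The mass $W(t)$ above level $t$ therefore satisfies a discrete form of $W'(t)^2\gtrsim e^{-\kappa}\,t\,W(t)$. This forces $W$ to vanish by $t=O(e^{\kappa/3})$. The full proof is in Appendix A.2.

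Set $M=16e^{\kappa/3}$. Giving $f$ and $g$ the same midrange and then applying (2), we obtain bounds valid at every point:
$$\|f\|_\infty+\|g\|_\infty\le M\|b\|_\infty,\qquad \|r_b\|_\infty\le M\|b\|_\infty. \tag{4}$$

**Proposition 4.2 (Sensitivity of the potentials).**

1. *For any marginals and any costs $c,c'$ of oscillation at most $\kappa\gamma$, the potentials satisfy $\|f\oplus g-f'\oplus g'\|_{L^\infty}\le13e^{\kappa/3}\|c-c'\|_\infty$.*
2. *For any $\beta$ on $\mathcal X$, the Fréchet derivative at $0$ of the potential $f_\theta$ of $\mathrm{OT}_1(\alpha_\theta,\beta)$ satisfies $\operatorname{osc}Df_\theta[h]\le C\sqrt\kappa\,e^{\kappa/3}\|h\|$.*

*In both statements, for large $\kappa$, some instances require a constant of at least $e^{\kappa/3}/C$.*

The next lemma lets us work with a coupling whose marginals are inexact. Both results are proved in Appendix A.

**Lemma 4.3.** *Let $\nu$ be a probability measure on $\mathcal Z$, and let $\log u'$ be bounded. Let $\pi'=k\cdot(u'\nu\otimes u'\nu)$ have marginal $\xi\nu$, and put $\Delta=\mathrm{KL}(\pi_\nu|\pi')$. Then*
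$$\Delta\le2\int(\xi-1-\log\xi)\,d\nu,\qquad \|\mathbf H[\pi']-\mathbf H[\pi_\nu]\|_{op}\le C\kappa\big(M\sqrt\Delta+M^2\Delta\big).$$

## 5 Computing the Sinkhorn Information Matrix

Complexity is measured in [1] by function operations and integrations. We formalize this as follows. The *pair cost* of $z,z'$ is the function $c_{z,z'}(\theta,\theta')=\|T_\theta(z)-T_{\theta'}(z')\|^2$.

**Definition 5.1.** A *scheme with $t$ rounds* starts from a constant $F_0$ and forms vector-valued functions
$$F_{j+1}(z)=\Psi_j\Big(F_j(z),\ \int\Phi_j\big(c_{z,z'},F_j(z),F_j(z')\big)\,d\mu(z')\Big).$$
It outputs a function of $\int F_t\,d\mu$. The maps $\Phi_j,\Psi_j$ are arbitrary, but depend on the instance only through $\kappa$, $d$ and the target accuracy.

Sinkhorn iterations, their $\theta$-derivatives at the generated points, and Krylov solvers for (2) all have this form. The definition excludes the use of absolute coordinates and the storage of functions of two latent variables.

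Below, $\epsilon_0>0$ is an absolute constant fixed in Section 7.

**Theorem 5.2 (Computation of SIM).** *For $0<\epsilon\le1$, a scheme with*
$$C\min\Big\{\sqrt{\kappa/\epsilon}\;e^{\kappa/3},\ \ e^{\kappa/2}\log(2\kappa/\epsilon)\Big\}$$
*rounds computes $\mathbf H$ to accuracy $\epsilon$ in operator norm. For large $\kappa$, a scheme with accuracy $\epsilon_0$ on all instances needs at least $e^{\kappa/3}/(C\kappa)$ rounds, even for $d=1$.*

The scheme runs the averaged symmetric Sinkhorn iteration of [11], and then an accelerated gradient method on the two regressions in (3). The second entry of the minimum is the usual gain from acceleration. The first uses Theorem 4.1. The proof is in Appendix B.

## 6 The Empirical Estimator and Its Optimality

We first identify the constant in the stability theorem.

**Theorem 6.1 (Stability).** *Let $\mathcal Z$ be a metric space on which $x$ and $J$ are $1$-Lipschitz. For all probability measures $\mu,\mu'$,*
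$$\|\mathbf H[\pi_\mu]-\mathbf H[\pi_{\mu'}]\|_{op}\le C\kappa^{5/2}e^{2\kappa/3}\,d_{bl}(\mu,\mu').$$
*For large $\kappa$, the best constant is at least $\exp(\frac23\kappa-C\kappa^{3/4})$, even for $d=1$ and $q=O(\kappa^4)$.*

In a high-dimensional latent space, $d_{bl}(\mu,\bar\mu)$ decays slowly, so we analyze the sampling error directly. Let $\bar\mu$ be the empirical measure of $n$ independent draws from $\mu$. By Proposition 3.1, eSIM is $\bar{\mathbf H}=\mathbf H[\pi_{\bar\mu}]$.

**Theorem 6.2 (Sample complexity).**

1. *For every instance and every $n$,*
$$\mathbb E\|\bar{\mathbf H}-\mathbf H\|_{op}\le C\kappa^{3/2}e^{5\kappa/6}\,n^{-1/2}.$$
2. *For large $\kappa$, there are a fixed uniform measure $\mu$ and a family of generators $T_\theta(z)=x(z)+\theta v(z)$, with $d=1$ and $q=O(\kappa^4)$, for which the following holds. Suppose an algorithm adaptively chooses $n$ latent points and sees $\theta\mapsto T_\theta(z)$ at each. If it estimates $\mathbf H$ within $\epsilon_0$ with probability at least $2/3$ for every generator in the family, then*
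$$n\ge\exp\big(\tfrac53\kappa-C\kappa^{3/4}\big).$$

Both theorems are proved in Appendix C. Part 2 also covers importance sampling and quasi-Monte Carlo designs.

**Remark 6.3 (The SiNG direction).** The difficulty does not come from an ill-conditioned SIM. Add a second parameter that translates every point along a new coordinate. By (3), the hard instances then have SIM $\operatorname{diag}(H_1,2)$, where $H_1\in[1,2]$ differs by a constant between the two indistinguishable priors. Even when $\nabla F=(1,1)$ is given exactly, finding the SiNG direction to a small constant angle needs as many queries.

## 7 Hard Instances

Fix a large constant $s$, and put
$$\rho=e^{-s},\qquad \ell=\lfloor(\kappa-1)/s\rfloor,\qquad \Lambda=e^{s\ell}\asymp e^\kappa .$$
Here and in Appendix D, $o(\cdot)$ and $\sim$ refer to $\kappa\to\infty$. The constants in error terms such as $O(\rho)$ and $O(s\rho^{3/2})$ do not depend on $s$.

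Each instance has finitely many atoms. They sit at points $\sqrt{s\ell/2}\,X$, where the $X$ are unit vectors with nonnegative inner products. Thus $k=\Lambda^{\langle X,X'\rangle-1}\ge1/\Lambda$.

### 7.1 A Wire

For $i\in\mathbb Z/N\mathbb Z$ and orthonormal vectors $e_i$, let
$$A_i=\frac{e_i+\dots+e_{i+\ell-1}}{\sqrt\ell},\qquad v_i=\frac{e_{i+\ell}-e_{i-1}}{\sqrt2}.$$
Let $\sigma_i=1$ for $0\le i<N_+$ and $\sigma_i=-1$ otherwise. Wire atom $i$ is generated at $\sqrt{s\ell/2}\,A_i+\theta\sigma_iv_i$.

The *plain wire* has uniform masses and $N_+\in\{N/2,N/4\}$. Its length $N$ is the largest multiple of $4$ with $N^3\le\rho^2\Lambda$.

### 7.2 A Wire with Bridges

Let $L=\lceil\kappa^{1/4}\rceil$, $\zeta=\frac13+\frac1L$ and $\vartheta_j=\frac{j\pi}{2L}$. Put $\tau_j=s\ell\zeta^2(1-\cos\vartheta_j)$ and $\tau=\tau_1$. Then $\tau\asymp\sqrt\kappa$, and $\tau_j\ge3\tau$ for $2\le j\le L$. Choose
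$$N\sim\Lambda^{1/3-1/L},\qquad m\sim\Lambda^{2\zeta-2}e^{2\tau}/N,\qquad B\sim e^{2\tau}/(N^2m), \tag{5}$$
with $N$ even, $N_+=N/2$, and $B$ a multiple of $\lceil N/\kappa\rceil$.

Distribute $B$ *bridges* equally among the anchors $0\le i<\lceil N/\kappa\rceil$. A bridge at anchor $i$ has its own new basis vector $e$. It consists of $L+1$ motionless atoms of mass $m$, with unit vectors
$$Y_j=\zeta\cos\vartheta_j\,A_i+\zeta\sin\vartheta_j\,A_{i+N/2}+\sqrt{1-\zeta^2}\;e,\qquad 0\le j\le L.$$
The atoms $1,\dots,L-1$ are *switches*. Turning a switch off replaces its $Y_j$ by another new basis vector. A bridge is *complete* if none of its switches is off. The wire atoms share the remaining mass equally.

**Proposition 7.1.** *For large $\kappa$, SIM takes the following values up to an error $O(s\rho^{3/2})$.*

| Instance | SIM |
|---|---|
| Plain wire, $N_+=N/2$ | $2-4\rho$ |
| Plain wire, $N_+=N/4$ | $2-4\rho-s\rho/2$ |
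| Bridges, none complete | $2-4\rho$ |
| Bridges, at least $2^{-L}B$ complete | $2-4\rho-2s\rho$ |

*The last two rows remain true after a single linear map into dimension $O(\kappa^4)$.*

The proof is in Appendix D. We fix $s$ so large that the error is at most $s\rho/20$, and set $\epsilon_0=s\rho/10$.

The construction explains the three exponents. SIM measures an effective resistance along the wire, and the background kernel $e^{-\kappa}$ allows a wire of length $N\approx e^{\kappa/3}$. Bridges of total mass about $N^{-2}\approx e^{-2\kappa/3}$ short-circuit it. That mass can be split among about $e^\kappa$ bridges, each of mass about $e^{-5\kappa/3}$.

## 8 Broader Impact

This work is theoretical. Its lower bounds are worst-case statements and do not contradict the experiments in [1]. They show that guarantees for SiNG at practical batch sizes in high dimension must use further structure of the generator.

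## A Appendix for the Methodology

### A.1 Proof of Proposition 3.1

Fix the marginals, and let $V(c)$ be the entropic value of a bounded cost $c$, with optimal coupling $\pi$. The linearization of the marginal equations in the potentials is
$$(f,g)\mapsto\big(f+\mathbb E_\pi[g|z],\ g+\mathbb E_\pi[f|z']\big).$$
The conditional expectations strictly contract oscillation. Hence this map is an isomorphism from bounded pairs modulo $(1,-1)$ onto bounded pairs with equal means. By the implicit function theorem, the potentials are smooth in $c$, as in [12].

Differentiating the marginal equations along $b$ shows that $\dot f\oplus\dot g-b$ is orthogonal to all additive functions. Thus $\dot f\oplus\dot g=\Pi b$ and $\dot\pi=-r_b\pi$. Consequently,
$$DV[b]=\int b\,d\pi,\qquad D^2V[b,b']=-\int r_br_{b'}\,d\pi .$$

Pulling the potentials back to $\mathcal Z$ shows that $G(\theta,\theta')=\mathrm{OT}_1(\alpha_\theta,\alpha_{\theta'})$ is the value of the cost $c_{z,z'}(\theta,\theta')$ with marginals $(\mu,\mu)$. Since $G$ is symmetric,
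$$\mathbf H=-\nabla_\theta\nabla_{\theta'}G(0,0)=2\int J(z)^\top J(z')\,d\pi_\mu+\int r_a\,r_{a^*}^\top\,d\pi_\mu .$$
Substitute $r_a=r_{a_+}+r_{a_-}$ and $r_{a^*}=r_{a_+}-r_{a_-}$. The cross terms vanish, because $r_{a_+}$ is symmetric and $r_{a_-}$ is antisymmetric. ∎

### A.2 Proof of Theorem 4.1

Normalize so that $w,w'$ are probability measures and $|b|\le1$. Write $\Pi b=f(z)-g(z')$. Let $\omega$ be the sum of the laws of $f$ under $w$ and of $g$ under $w'$, so $\omega$ has mass $2$.

For $t\in\mathbb R$, let $S_t$ be the set where the additive function $\mathbf 1_{f(z)>t}-\mathbf 1_{g(z')>t}$ is nonzero. The residual is orthogonal to this function, which gives $\int_{S_t}|f-g|\,d\pi\le\pi(S_t)$. Hence
$$\int_{S_t}(|f-g|-1)_+\,d\pi\le\pi\big(S_t\cap\{|f-g|<1\}\big).$$
On the set on the right, one of $f,g$ lies in $(t-1,t]$ and the other in $(t,t+1]$. Using $k\ge e^{-\kappa}$ on the left and $k\le1$ on the right,
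$$e^{-\kappa}\int_{S_t}(|f-g|-1)_+\,d(w\otimes w')\le\omega\big((t-1,t]\big)\,\omega\big((t,t+1]\big). \tag{6}$$

**The medians are close.** Choose medians of $f$ and $g$, and suppose their distance $D$ is at least $1$. For $t$ strictly between them, $S_t$ contains a product set of measure at least $1/4$ on which $|f-g|\ge D$. So (6) gives
$$\sqrt{e^{-\kappa}(D-1)}\le\omega\big((t-1,t+1]\big).$$
Integrating over these $t$ yields $D\sqrt{e^{-\kappa}(D-1)}\le4$. In all cases, therefore, $D\le1+(16e^\kappa)^{1/3}$.

**The tails vanish.** Shift $f$ and $g$ together so that the larger median is $0$. Put $W_j=\omega((j,\infty))$, so that $W_0\le1$. For an integer $j\ge1$, the set $S_j$ contains $\{f>j,\,g\le0\}\cup\{g>j,\,f\le0\}$, which has product measure at least $W_j/2$. Thus (6) gives
$$\tfrac12e^{-\kappa}(j-1)W_j\le(W_{j-1}-W_j)(W_j-W_{j+1})\le W_j\big(\sqrt{W_{j-1}}-\sqrt{W_{j+1}}\big)^2 .$$
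The second inequality holds because its two sides differ by $\big(W_j-\sqrt{W_{j-1}W_{j+1}}\big)^2$.

Suppose $W_n>0$. Divide by $W_j$, take square roots, and sum over $1\le j\le n$:
$$\frac{e^{-\kappa/2}}{\sqrt2}\cdot\frac23(n-1)^{3/2}\le\sqrt{W_0}+\sqrt{W_1}\le2 .$$
Hence $n\le1+(18e^\kappa)^{1/3}$. So $f$ and $g$ exceed the larger median by at most $2+(18e^\kappa)^{1/3}$ almost everywhere. The same argument for $-b$ bounds them from below in terms of the smaller median. Altogether,
$$|f-g|\le5+\big(16^{1/3}+2\cdot18^{1/3}\big)e^{\kappa/3}\le13e^{\kappa/3}.\qquad∎$$

### A.3 Proof of Proposition 4.2

For part 1, apply Proposition 3.1 and Theorem 4.1 along the segment from $c$ to $c'$, and integrate.

For part 2, moving $\theta$ along $h$ perturbs the cost on $\mathcal Z\times\mathcal X$ at a rate of at most $4\sqrt\kappa\|h\|$. The derivative $\dot g$ of the potential on the side of $\beta$ therefore has oscillation at most $C\sqrt\kappa\,e^{\kappa/3}\|h\|$. Differentiating $f_\theta(x)=-\log\int e^{g_\theta-c(x,\cdot)}d\beta$ shows that $-Df_\theta[h](x)$ is an average of $\dot g$.

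For sharpness, take the plain wire with $N_+=N/2$ and $\beta=\alpha_0$. Write $\Pi a=f\oplus g$. Appendix D shows that $|a|\le\sqrt s$ and $\|\Pi a\|_2^2\ge\|\Pi a_-\|_2^2\ge s\rho$.

The coupling is invariant under rotations and reflections of the cycle, and its transition probability to a given atom at distance $t\le\ell$ is at most $\rho^t$. By (11) below, $\mathbb E[a|z]=0$. The other conditional mean $\eta(j)=\mathbb E[a|z'=j]$ has mean zero and satisfies
$$\sum_j|\eta(j)|\le\sqrt s\sum_{t=1}^\ell\rho^t\sum_j|\sigma_{j-t}-\sigma_{j+t}|\le8\sqrt s\sum_{t\ge1}t\rho^t\le C .$$
It follows that $s\rho\le\int a\,(f\oplus g)\,d\pi=\int g\eta\,d\mu\le C\operatorname{osc}(g)/N$. So $\operatorname{osc}g\ge e^{\kappa/3}/C$, and the cost perturbation $a$ proves sharpness in part 1.

Finally, (2) gives $f=-\mathbb E[g|z]$, which equals $Df_\theta$ at the atoms. It also gives $\operatorname{osc}f\ge\operatorname{osc}g-C$. This proves sharpness in part 2. ∎

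### A.4 Proof of Lemma 4.3

Write $d\pi_\nu/d\pi'=\psi(z)\psi(z')$. Then $\Delta=2\int\log\psi\,d\nu-1+\int\xi\,d\nu$. The Gaussian kernel is positive semidefinite, so
$$0\le\int(\psi(z)-1)(\psi(z')-1)\,d\pi'=1-2\int\psi\xi\,d\nu+\int\xi\,d\nu .$$
Combining this with $\log\psi\le\psi\xi-1-\log\xi$ proves the first claim.

For the second, the Hellinger distance $\|\sqrt{d\pi'}-\sqrt{d\pi_\nu}\|_2$ is at most $\sqrt\Delta$. Let $b$ be scalar with $|b|\le1$. Use the optimal additive fit for either measure as a competitor for the other. By (4) and the triangle inequality,
$$\Big|\sqrt{R(b;\pi')}-\sqrt{R(b;\pi_\nu)}\Big|\le M\sqrt\Delta .$$
Since $R(b;\pi_\nu)\le1$, the two values of $R$ differ by at most $2M\sqrt\Delta+M^2\Delta$. Apply this to $b=\langle h,a_\pm\rangle/(4\sqrt\kappa)$ for every unit vector $h$. The first term of (3) is handled by $\int|d\pi'-d\pi_\nu|\le2\sqrt\Delta+\Delta$. ∎

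## B Appendix on Computing SIM

### B.1 Upper Bound in Theorem 5.2

**Balancing.** Let $u_0=1$. Given $u_j$, let $\pi_j=k\cdot(u_j\mu\otimes u_j\mu)$ have marginal $\xi_j\mu$, and set $u_{j+1}=u_j/\sqrt{\xi_j}$. Each step takes one round. By Cauchy–Schwarz,
$$|\pi_{j+1}|=\int\big(\xi_j(z)\xi_j(z')\big)^{-1/2}d\pi_j\le1 .$$
Let $\Delta_j=\mathrm{KL}(\pi_\mu|\pi_j)$. Lemma 4.3 gives
$$\Delta_j-\Delta_{j+1}=\int(\xi_j-\log\xi_j)\,d\mu-|\pi_{j+1}|\ge\Delta_j/2 .$$
Also $\Delta_0\le2\log U\le\kappa$. By Lemma 4.3 again, $O(\kappa+\log\frac1\epsilon)$ rounds produce a Gibbs measure $\pi'$ with $|\pi'|\le1$ and $\|\mathbf H[\pi']-\mathbf H\|_{op}\le\epsilon/2$.

**Regression.** Let $\nu'$ be the marginal of $\pi'$. For $|b|\le1$, minimize $\int(b-f\oplus g)^2d\pi'$ over $L^2(\nu')^2$. The gradient is $4$-Lipschitz and takes one round to evaluate. By (4), there is a minimizer of norm at most $M$.

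For a convex function with $\lambda$-Lipschitz gradient and minimizer $y^*$, Nesterov's method started at $0$ has error $O(\lambda\|y^*\|^2/t^2)$ after $t$ steps [13]. Here the error is $O(M^2/t^2)$.

Alternatively, the contraction in (2) shows that the objective is $2e^{-\kappa}$-strongly convex on the orthogonal complement of $(1,-1)$, which contains all iterates. The strongly convex version of the method [13] then has error at most $2\exp(-te^{-\kappa/2}/2)$.

Both methods produce iterates that are linear in $b$. We can therefore run them coordinatewise on $a_\pm$ and insert the resulting residuals into (3). In every unit direction $h$, the error is at most $C\kappa$ times the scalar error. Choosing $t$ to make this at most $\epsilon/2$ gives the two bounds, each of which dominates the cost of balancing. ∎

### B.2 Lower Bound in Theorem 5.2

Consider the two plain wires. For $|t|\le\ell+1$, the pair cost $c_{i,i+t}$ depends only on $(t,\sigma_i,\sigma_{i+t})$. It is unchanged when all three are negated. At every larger cyclic distance, the pair cost is $c_\infty=s\ell+\theta^2+\theta'^2$.

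Let the *$j$-view* of $i$ be the word $(\sigma_{i+t})_{|t|\le j(\ell+1)}$, taken up to simultaneous reversal and negation. Suppose $2j(\ell+1)+1\le N/4$. Then each word contains at most one sign change, and each word with one change occurs exactly once in each wire. All remaining words are constant and give the same view. So the two wires have the same multiset of $j$-views.

We claim that, in this range of $j$, $F_j(i)$ is the same function of the $j$-view in both wires. Split the integral defining $F_{j+1}(i)$ as
$$\int\Phi_j\big(c_\infty,F_j(i),F_j(i')\big)\,d\mu(i')+\frac1N\sum_{|t|\le\ell+1}\Big[\Phi_j\big(c_{i,i+t},F_j(i),F_j(i+t)\big)-\Phi_j\big(c_\infty,F_j(i),F_j(i+t)\big)\Big].$$
The first term depends only on $F_j(i)$ and on the law of $F_j$, which the two wires share. The second depends only on the $(j+1)$-view. This proves the claim by induction.

A scheme with at most $(N/4-1)/(2\ell+2)$ rounds therefore gives the same output on both wires. Their SIMs differ by more than $2\epsilon_0$, by Proposition 7.1. Since $N\asymp e^{\kappa/3}$ and $\ell\le\kappa$, the bound follows. ∎

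## C Appendix on eSIM

### C.1 Proof of Theorem 6.1

Let $\delta=\mu'-\mu$ and $\mu_t=\mu+t\delta$. Let $u,p,\pi_t$ refer to $\mu_t$, and put $P\phi=\int p(\cdot,z')\phi(z')\,d\mu_t(z')$. This operator is Markov, and it is self-adjoint and positive semidefinite on $L^2(\mu_t)$.

**Inverting $I+P$.** Let $G=(I-P)/2$ and $\|\phi\|_\infty\le1$. Then $\|G^j\phi\|_\infty\le1$ and $\|G^j\phi\|_2\le2^{-j}$. By (1), $P$ maps $L^2$ to bounded functions with norm at most $e^{2\kappa}$. Induction gives $\|G^j\phi\|_\infty\le2^{-j}(1+je^{2\kappa})$. Summing $(I+P)^{-1}=\frac12\sum_jG^j$ with the better of the two sup-norm bounds,
$$\|(I+P)^{-1}\|_{\infty\to\infty}\le C\kappa . \tag{7}$$
By the implicit function theorem, $\varphi=\log u$ is $C^1$ in $t$, and $(I+P)\dot\varphi=-\int p(\cdot,z')\,d\delta(z')$.

**Differentiating SIM.** Fix a unit vector $h$. Let $r_\pm$ be the residuals of $\langle h,a_\pm\rangle$, and define the symmetric function
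$$Q=2\langle J(z)h,J(z')h\rangle+r_+^2-r_-^2 .$$
Since (2) is a contraction in oscillation, the residuals are continuous in $t$ in the sup norm. The envelope theorem therefore applies to both regressions. With $\bar Q(z)=\int Q(z,\cdot)\,p(z,\cdot)\,d\mu_t$ and $\psi=(I+P)^{-1}\bar Q$, it gives
$$\frac d{dt}h^\top\mathbf H[\pi_t]h=\int Q\,d\dot\pi_t=2\int\bar Q\,(d\delta+\dot\varphi\,d\mu_t)=2\int(\bar Q-P\psi)\,d\delta=2\int\psi\,d\delta .$$

**Bounding $\psi$.** The function $\log p(z,z')$ is $4\sqrt\kappa$-Lipschitz in $z$. So averaging a function against $p(z,\cdot)\mu_t$ adds at most $C\sqrt\kappa$ times its sup norm to its Lipschitz constant in $z$.

By (2) and (4), the residuals $r_\pm$ are bounded by $C\sqrt\kappa M$ and are $C\kappa M$-Lipschitz. Hence $\bar Q$ is bounded by $C\kappa M^2$ and is $C\kappa^{3/2}M^2$-Lipschitz. By (7), $\|\psi\|_\infty\le C\kappa^2M^2$. Finally, $\psi=\bar Q-P\psi$ is $C\kappa^{5/2}M^2$-Lipschitz. Integrating over $t$ proves the upper bound.

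**Lower bound.** Let $\mathcal Z$ be the set of all position–velocity pairs of the bridged wire in dimension $O(\kappa^4)$, including both positions of every switch. Give it the Euclidean metric, and set $T_\theta(x,v)=x+\theta v$. Let $\mu$ have all switches on, and let $\mu'$ have one switch off in each bridge. Their SIMs differ by at least $\epsilon_0$, while (5) gives
$$d_{bl}(\mu,\mu')\le2Bm\le\exp\big(-\tfrac23\kappa+C\kappa^{3/4}\big).\qquad∎$$

### C.2 Proof of Theorem 6.2, Part 1

Both $\mathbf H$ and $\bar{\mathbf H}$ have norm at most $C\kappa$, by (3). We may therefore assume $n\ge\kappa M^2e^\kappa$. Write $\pi=\pi_\mu$, and introduce the Gibbs measure $\tilde\pi=p\cdot(\bar\mu\otimes\bar\mu)$.

**From $\pi_{\bar\mu}$ to $\tilde\pi$.** The marginal density of $\tilde\pi$ at a sample point $z_i$ is
$$\xi_i=\xi_i^\circ+\frac{u(z_i)^2}n,\qquad \xi_i^\circ=\frac1n\sum_{j\ne i}p(z_i,z_j).$$
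By (1), $\xi_i^\circ\ge e^{-2\kappa}/2$ and $\mathbb E(\xi_i^\circ-1)^2\le2e^\kappa/n$. The lower bound on $\xi_i^\circ$ implies
$$\xi_i-1-\log\xi_i\le C\kappa(\xi_i^\circ-1)^2+u(z_i)^2/n .$$
Lemma 4.3 now gives $\mathbb E\,\mathrm{KL}(\pi_{\bar\mu}|\tilde\pi)\le C\kappa e^\kappa/n$, and then
$$\mathbb E\|\bar{\mathbf H}-\mathbf H[\tilde\pi]\|_{op}\le C\kappa M\sqrt{\kappa e^\kappa/n}. \tag{8}$$

**Fixed integrands.** For a deterministic matrix-valued $Q$, with Frobenius norms throughout,
$$\mathbb E\Big\|\int Q\,d(\tilde\pi-\pi)\Big\|\le C\Big(\frac{\|Q\|_{L^2(\pi)}}{\sqrt n}+\frac{e^\kappa\|Q\|_\infty}n\Big). \tag{9}$$
Indeed, the diagonal terms contribute at most $\|Q\|_\infty\int u^2d\mu/n$. The off-diagonal sum has mean $(1-\frac1n)\int Q\,d\pi$. In its Hoeffding decomposition, the linear terms have variance at most $C\|Q\|^2_{L^2(\pi)}/n$, by Jensen's inequality. The degenerate term has variance at most $C\|Q\|_\infty^2\int p\,d\pi/n^2$. Now use (1).

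**From $\tilde\pi$ to $\pi$.** Inequality (9) handles the first term of (3). For the other two, let $b=a_\pm/(4\sqrt\kappa)$, and let $r$ be its residual under $\pi$. Then $\int\|r\|^2d\pi\le1$. Applying (4) in every direction gives $\|r\|\le M$.

Let $\tilde\Pi$ be the projection under $\tilde\pi$, and let a subscript $h$ denote the component along a unit vector $h$. Then
$$h^\top R(b;\tilde\pi)h=\int r_h^2\,d\tilde\pi-\int r_h\,\tilde\Pi r_h\,d\tilde\pi . \tag{10}$$
By (9) with $Q=rr^\top$, the first term differs from $h^\top R(b;\pi)h$, uniformly in $h$, by a quantity of expectation at most $C(M/\sqrt n+M^2e^\kappa/n)$.

For the second term, (4) shows that $\tilde\Pi r_h=\tilde\Pi b_h-\Pi b_h=f\oplus g$ with $\|f\|_\infty+\|g\|_\infty\le2M$. Uniformly in $h$, its absolute value is therefore at most
$$\frac{2M}n\sum_i\Big\|\frac1n\sum_jr(z_i,z_j)\,p(z_i,z_j)\Big\|,$$
plus the same expression with $r^*$ in place of $r$. The terms $j=i$ contribute at most $2M^2e^\kappa/n$ in expectation.

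Given $z_i$, the remaining terms are independent, and they are centered by (2). Put $e(z)=\int\|r(z,\cdot)\|^2p(z,\cdot)\,d\mu$, so that $\int e\,d\mu\le1$. Since $p(z,\cdot)\le u(z)e^\kappa/U$, these terms contribute at most
$$\frac{2M}{\sqrt n}\int\sqrt{\frac{e^\kappa}U\,u(z)\,e(z)}\;d\mu(z)\le2M\sqrt{\frac{e^\kappa}n},$$
by Cauchy–Schwarz. The same bounds hold for $r^*$.

Thus $\mathbb E\|\mathbf H[\tilde\pi]-\mathbf H\|_{op}\le C\kappa M\sqrt{e^\kappa/n}$. Adding (8) and substituting $M=16e^{\kappa/3}$ completes the proof. ∎

### C.3 Proof of Theorem 6.2, Part 2

Use the bridged wire in dimension $O(\kappa^4)$. Give each bridge atom one slot and each wire atom an equal number of slots. Choose that number so that the reciprocal $m$ of the total number of slots satisfies (5). Let $\mu$ be uniform on $1/m$ latent points, matched to the slots by a uniformly random bijection.

We define two priors, each treating the bridges independently. Under the first, a bridge has a uniformly random pattern with an odd number of switches off. Under the second, the number is even. Under the first prior no bridge is complete. Under the second, each bridge is complete with probability $2^{2-L}$. By Chebyshev's inequality, at least $2^{-L}B$ bridges are then complete with probability $1-o(1)$. By Proposition 7.1, an estimator as in the theorem distinguishes the priors with advantage at least $1/3-o(1)$.

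Strengthen each query so that it also reveals its slot, and assume that no query is repeated. Whatever the algorithm does, the revealed slots form a uniform sample without replacement, independent of the switches. The probability that they include all $L-1$ switches of some bridge is at most $B(nm)^{L-1}$.

Outside this event, the answers have the same law under both priors, because any proper subset of the switches of a bridge consists of independent fair bits. If $n\le m^{-1}\Lambda^{-1/(L-1)}$, the event has probability at most $B/\Lambda=o(1)$, which is a contradiction. Finally,
$$m^{-1}\Lambda^{-1/(L-1)}\ge\exp\big(\tfrac53\kappa-C\kappa^{3/4}\big).\qquad∎$$

## D Proof of Proposition 7.1

For wire atoms $i,j$ at cyclic distance $t$, direct computation gives
$$k(i,j)=\rho^{\min(t,\ell)},\qquad a(i,j)=-\sqrt s\,\sigma_i\operatorname{sign}(j-i)\,\mathbf 1_{1\le t\le\ell}. \tag{11}$$
Moreover $\|v_i\|=1$, and $\langle v_i,v_j\rangle=0$ unless $t\in\{0,\ell+1\}$.

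### D.1 The Coupling

For atoms $z,z'$, put $W(z,z')=k(z,z')\sqrt{\mu(z)\mu(z')}$. We will check that
$$\sum_{z'}W(z,z')\le(1+3\rho)\,\mu(z)\quad\text{for every atom }z. \tag{12}$$
The weights $w=u\mu$ satisfy $w(z)\sum_{z'}k(z,z')w(z')=\mu(z)$. Since $k(z,z)=1$, we have $w\le\sqrt\mu$, as observed in [3]. Substituting this back and using (12) gives $w\ge\sqrt\mu/(1+3\rho)$. Hence the self-coupling satisfies
$$\pi(z,z')=(1+O(\rho))\,W(z,z'). \tag{13}$$

For a wire atom $z$, the wire contributes $\big(1+\frac{2\rho}{1-\rho}+o(1)\big)\mu(z)$ to the sum in (12). This settles the plain wire.

For the bridged wire, write $X\approx Y$ when $\log(X/Y)=O(\sqrt\kappa)$. Such factors are negligible against $\Lambda^{1/L}$. By (5),
$$m\approx\Lambda^{-5/3+3/L},\qquad B\approx\Lambda^{1-1/L},\qquad \Sigma:=\sum_z\sqrt{\mu(z)}\approx\Lambda^{1/6+1/(2L)} .$$
Each anchor carries $\approx\Lambda^{2/3}$ bridges, and the total bridge mass is $\approx N^{-2}$. Furthermore,
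$$\Sigma/\Lambda=o(\sqrt m),\qquad \Sigma^2/\Lambda=o(N^{-2}). \tag{14}$$

Apart from nearby wire atoms, pairs of distinct atoms are of four kinds.

- **(a)** Atoms $j,j'$ of one bridge, neither off, have $W=me^{-\tau_{|j-j'|}}$.
- **(b)** Atom $j$ of a bridge, not off, and a wire atom within distance $\ell$ of its anchor $i$ have $W\le\sqrt{m/N}\,\Lambda^{\zeta\cos\vartheta_j-1}\le(1+o(1))\,me^{-\tau-\tau_j}$. For $j=0$ and the anchor itself, $W\sim me^{-\tau}$. The same holds near $i+N/2$, with $L-j$ in place of $j$.
- **(c)** Atoms of different bridges whose anchors are within distance $\ell$ have $W\le m\Lambda^{\zeta^2-1}$. These weights sum to at most $m\Lambda^{-1/5}$ per atom, since $\frac23+\frac19-1<-\frac15$.
- **(d)** Every other pair has $k=1/\Lambda$.

By these bounds and (14), the sum in (12) is $(1+o(1))m$ for a bridge atom. For a wire atom, kinds (b) and (d) add $o(1/N)$. This proves (12).

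### D.2 SIM as a Resistance

Define the energy and the normalized effective resistance between atoms $0$ and $N_+$:
$$\mathcal E(f)=\int\big(f(z)-f(z')\big)^2d\pi,\qquad \Omega=\frac{8\rho}{N^2}\sup_f\frac{(f_{N_+}-f_0)^2}{\mathcal E(f)} .$$
Pairs involving a bridge atom, or a wire atom within distance $\ell$ of a sign change, have total mass $o(1/\kappa)$. So (11) and (13) give, with norms in $L^2(\pi)$,
$$2\int J(z)^\top J(z')\,d\pi=2-4\rho+O(\rho^2),\qquad \|a_+\|^2=o(1),\qquad \|a_-\|^2=2s\rho+O(s\rho^2).$$
For the first identity we used that the off-diagonal mass is $2\rho+O(\rho^2)$.

Let $a_0$ be the antisymmetric function supported on adjacent wire atoms with
$$a_0(i,i+1)=-\frac{\sqrt s\,\sigma_i\,\rho}{N\,\pi(i,i+1)} .$$
Then $\|a_--a_0\|^2=O(s\rho^2)$. Telescoping gives
$$\int a_0\,\big(f(z)-f(z')\big)\,d\pi=\frac{2\sqrt s\rho}N\sum_i\sigma_i(f_{i+1}-f_i)=\frac{4\sqrt s\rho}N\,(f_{N_+}-f_0).$$
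The projection of an antisymmetric function has the form $f(z)-f(z')$, so $\|\Pi a_0\|^2=2s\rho\,\Omega$. Therefore $\|\Pi a_-\|^2=2s\rho\,\Omega+O(s\rho^{3/2})$, and (3) becomes
$$\mathbf H=2-4\rho-2s\rho\,(1-\Omega)+O(s\rho^{3/2}). \tag{15}$$

### D.3 The Resistance

**Plain wires.** Keep only adjacent wire pairs in $\mathcal E$, and apply Cauchy–Schwarz on the two arcs between $0$ and $N_+$. In every instance, this gives
$$\Omega\le4N_+(N-N_+)/N^2+O(\rho). \tag{16}$$

For the reverse inequality, take $f_0=0$ and $f_{N_+}=1$, with $f$ linear on both arcs. Adjacent pairs contribute $(1+O(\rho))\,2\rho/(N_+(N-N_+))$ to $\mathcal E(f)$. Pairs at distances $2\le t<\ell$ contribute $O\big(\sum_{t\ge2}\rho^tt^2/N^2\big)=O(\rho^2/N^2)$. The remaining wire pairs contribute $O(N/\Lambda)=O(\rho^2/N^2)$.

So (16) is an equality for plain wires. The values of $\Omega$ are $1+O(\rho)$ and $\frac34+O(\rho)$.

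**No complete bridge.** Extend this $f$ to the bridges. On a bridge at anchor $i$, use the value $f_i$ up to its first off switch, and $f_{i+N/2}$ after it. All values lie in $[0,1]$. We bound the extra energy by kind.

- Pairs of kinds (a) and (b) on opposite sides of that switch have $W=O(me^{-3\tau})$. Their total is $O(B\kappa^2me^{-3\tau})=o(N^{-2})$, by (5).
- Pairs of kinds (a) and (b) on the same side have values differing by at most $2\ell/N$, and total mass $o(\ell^{-2})$. They contribute $o(N^{-2})$.
- Kind (c) contributes $O(BLm\Lambda^{-1/5})=o(N^{-2})$.
- Kind (d) contributes $O(\Sigma^2/\Lambda)=o(N^{-2})$.

Together with (16), this gives $\Omega=1+O(\rho)$.

**Many complete bridges.** Each complete bridge is a path of $L+2$ edges from its anchor $i$ to $i+N/2$, and each edge has $\pi\ge me^{-\tau}/2$. These paths are edge-disjoint. If there are at least $2^{-L}B$ of them, then for every $f$ some anchor $i$ satisfies
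$$(f_i-f_{i+N/2})^2\le\frac{2^{L+1}(L+2)e^\tau}{Bm}\,\mathcal E(f)=o(N^2)\,\mathcal E(f).$$
Here we used (5) and $L=o(\tau)$. Since $i\le N/\kappa$, Cauchy–Schwarz along the wire also bounds $(f_0-f_i)^2$ and $(f_{N/2}-f_{i+N/2})^2$ by $o(N^2)\,\mathcal E(f)$. Hence $\Omega=o(1)$.

Substituting the four values of $\Omega$ into (15) gives the table.

### D.4 Reducing the Dimension

Over all settings of the switches, there are $e^{O(\kappa)}$ positions and velocities, each of norm $O(\sqrt\kappa)$. The Johnson–Lindenstrauss lemma [14] states that any $n$ unit vectors admit a linear map into dimension $O(\eta^{-2}\log n)$ that changes their inner products by at most $\eta$.

Take $\eta=\kappa^{-3/2}$. We obtain one map into dimension $O(\kappa^4)$ that changes all inner products among positions and velocities by $o(1)$. Squared distances remain at most $\kappa$, and velocities have norm at most $1+o(1)$.

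The kernel changes by a factor $1+o(1)$, so (12) still holds, and (13) holds with the original $W$. The functions $a$ and $J(z)^\top J(z')$ change uniformly by $o(1)$. The estimates of Sections D.2 and D.3 therefore remain valid. ∎
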